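# A Sharp Threshold for Locating Arbitrary Corruption in Phase Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of finding the corrupted entries among $m$ noisy Gaussian magnitude measurements of a signal $\mathbf x^*\in\mathbb R^n$, when an adversary alters a fraction $\alpha<1/2$ of them. For Gaussian noise of level $\sigma$, we show that the smallest corruption magnitude permitting exact identification is asymptotically

$$2\sigma\sqrt{2\log m}+\min\Big\{2\sigma\sqrt n\,\tan\frac{\pi\alpha}{2},\ \|\mathbf x^*\|_2\sqrt{2\log m}\Big\}.$$

Thus a corruption of order $\sqrt n$ times the noise level can be hidden from every procedure, even though the signal can be recovered to within $O(\sigma)$. We also determine the minimax entrywise error for the corruption vector, and treat bounded noise. For small $\alpha$, a polynomial-time algorithm attains both limits to any prescribed relative precision from $O(n)$ measurements. The $\sqrt n$ term vanishes if the adversary cannot see the sensing vectors, and survives up to a logarithm if it cannot see the noise.

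## 1 Introduction

Robust phase retrieval concerns the system

$$y_i=|\mathbf a_i^\top\mathbf x^*|+\eta_i^*+\epsilon_i,\qquad 1\le i\le m,\tag{1.1}$$

where the $\mathbf a_i\sim N(\mathbf 0,\mathbf I_n)$ are independent and known, $\boldsymbol\epsilon$ is random noise of level $\sigma$, and $\boldsymbol\eta^*$ has at most $\alpha m$ nonzero entries of arbitrary size. Most methods estimate only $\mathbf x^*$. The Robust Wirtinger Flow of Chen, Wang, Zhang and Gu (2017) also estimates $\boldsymbol\eta^*$, by thresholding residuals, and its authors name the location of the corruption as a goal. Their theorem bounds the Euclidean error of the signal by $O(\|\boldsymbol\epsilon\|_\infty)$, but gives no guarantee for the corruption.

One might expect such a guarantee to follow. If the error $\mathbf h$ of the signal estimate satisfied

$$\max_i|\mathbf a_i^\top\mathbf h|\lesssim\sqrt{\log m}\,\|\mathbf h\|_2,\tag{1.2}$$

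an inequality used in their analysis, then the residuals would reveal every corruption much larger than $\sigma\sqrt{\log m}$.

In this paper, we show that no method has this guarantee, and we find the best guarantee possible. The adversary can make the signal ambiguous by about $\sigma\alpha$ in any one direction. This hardly affects the Euclidean error. If the direction is that of a sensing vector, however, the corresponding measurement becomes ambiguous by $\sigma\alpha\sqrt n$. Our contributions are the following:

- We prove lower bounds for support recovery and for entrywise estimation of $\boldsymbol\eta^*$, and match their leading constants for every $\alpha<1/2$. The signal is fixed independently of the sensing vectors.
- For small $\alpha$, we attain these bounds in polynomial time with $m=O(n)$ and no logarithmic loss.
- We show that the barrier is caused by the adversary's knowledge of the sensing vectors.

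**Notation.** The matrix $\mathbf A$ has rows $\mathbf a_i^\top$, and $\mathbf A_T$ consists of the rows in $T$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $B(\mathbf x,r)$ for a closed ball, and $\mathrm{dist}(\mathbf x,\mathbf x')=\min_\pm\|\mathbf x\pm\mathbf x'\|$. Throughout, $g$ is an independent standard normal variable and $\ell=\sqrt{2\log m}$.

**Organization.** Section 2 reviews earlier work and Section 3 specifies the model. Sections 4 and 5 give the algorithm and the theorems. Section 6 outlines the proofs and Section 7 concludes. Full proofs are in the appendices.

## 2 Related Work

Guarantees for robust phase retrieval concern the signal. They cover convex programs (Hand, 2017), median truncation (Zhang et al., 2016), least absolute deviations (Duchi and Ruan, 2019; Huang et al., 2023) and corrupted sensing vectors (Das and Batra, 2026). Without corruption, Ma et al. (2020) showed that Wirtinger flow iterates remain incoherent with the sensing vectors, in the spirit of (1.2).

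In linear regression, Euclidean rates under corrupted responses are well understood (Dalalyan and Thompson, 2019; Diakonikolas et al., 2026). Outliers have been located by penalization (She and Owen, 2011; Virouleau et al., 2017). The closest support recovery result is that of Nguyen and Tran (2013), who analyze an extended Lasso for a fixed corruption vector. The closest concept is the largest nonidentifiable outlier (Davies and Gather, 1993; Becker and Gather, 2001), studied for particular identification rules in location and scatter models. We know of no earlier minimax threshold for locating design-dependent corruption in high dimensions.

Several ingredients of our proofs are classical. These are two-point contamination bounds (He and Simpson, 1993; Chen, Gao and Ren, 2018), sign scores with minimax bias (Martin et al., 1989), and one-step estimation (Bickel, 1975). Our noise-blind adversary adapts the Fourier matching idea of Cai and Jin (2010) and Kotekal and Gao (2025).

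## 3 Problem Setup

In (1.1), the signal is deterministic with $\|\mathbf x^*\|=R$. The noise is $\epsilon_i=\sigma\xi_i$, where the $\xi_i$ are i.i.d. and independent of $\mathbf A$. Their density $f$ is even, nonincreasing on $[0,\infty)$, and finite and continuous at $0$. It is either standard normal, in which case we set $\nu=1$, or supported in $[-1,1]$, in which case $\nu=0$.

An *adversary* is a randomized map from $(\mathbf x^*,\mathbf A,\boldsymbol\epsilon)$ to a vector $\boldsymbol\eta^*$ with at most $\alpha m$ nonzero entries. A vector is *$M$-separated* if all its nonzero entries have magnitude at least $M$. Estimators see $(\mathbf A,\mathbf y)$ and know $f,\sigma,R,\alpha$.

Define
$$F(t)=\mathbb P(|\xi_1|\le t|g|),\qquad q=F^{-1}:[0,1)\to[0,\infty).$$
The function $F$ is continuous, strictly increasing and concave, with $F'(0)=\gamma_0:=2f(0)\sqrt{2/\pi}$. Hence $q$ is convex and $q(u)\ge u/\gamma_0$. For Gaussian noise, $q(u)=\tan(\pi u/2)$. Our thresholds are expressed through

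$$\Lambda(u)=2\nu\sigma\ell+\min\{2\sigma\sqrt n\,q(u),\ R\ell\},\qquad \Lambda^\pm(u)=(1\pm\delta)\Lambda(u)\pm\delta\sigma\ell,$$

where $\delta\in(0,1/10]$ is a prescribed precision.

## 4 The Proposed Algorithm

Rescale so that $\sigma=1$. We use four smooth functions with bounded derivatives.

- The cutoff $\chi$ is odd, satisfies $|\chi|\le1$, vanishes on $[-1,1]$, and equals $1$ on $[2,\infty)$.
- The loss is $\rho(t)=K^2\rho_0(t/K)$. Here $\rho_0$ is a fixed even, compactly supported function equal to $t^2/2$ on $[-1,1]$, and $K$ is a large absolute constant.
- The scores $\phi,\psi$ are odd and bounded by $1$, $\psi$ has compact support, and
$$\gamma:=\mathbb E[g\phi(g)]\;\mathbb E\psi'(\xi_1)\ge\gamma_0/(1+\delta).$$

Such scores exist. For small $w$, take $\phi(t)=\tanh(t/w)$. Let $\psi$ rise from $-1$ to $1$ on $[-w,w]$, stay at $1$ until $1/w$, and then decrease to $0$. Then $\mathbb E\psi'(\xi_1)\ge2f(w)-2f(1/w)$.

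For a unit vector $\mathbf v$, put

$$L(\mathbf x)=\frac1m\sum_j\chi(\mathbf a_j^\top\mathbf x)^2\rho\big(y_j-|\mathbf a_j^\top\mathbf x|\big),$$

$$M_{\mathbf v}(\mathbf x)=\mathbf v^\top\mathbf x+\frac1{\gamma m}\sum_j\phi(\mathbf a_j^\top\mathbf v)\,\chi(\mathbf a_j^\top\mathbf x)\,\psi\big(y_j-|\mathbf a_j^\top\mathbf x|\big).$$

Let $H^\pm_{\mathbf v}=\lambda L\pm M_{\mathbf v}$, where $\lambda=\delta/(\gamma\|\rho\|_\infty)$. Each sample contributes to $H_{\mathbf v}^\pm$ a term of magnitude at most $b/m$, with

$$b=(1+\delta)/\gamma\le(1+\delta)^2/\gamma_0.\tag{4.1}$$

The radii $r_0$ and $r$ below are constants specified in Appendix B.

---

**Algorithm 1** Entrywise Estimation of the Corruption

*Stage I: Initialization*

1. Minimize $\sum_j|\mathbf a_j^\top\mathbf X\mathbf a_j-y_j^2|$ over $\mathbf X\succeq0$. Let $\mathbf x^{(0)}$ be a leading unit eigenvector of the solution, multiplied by the square root of its eigenvalue.
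2. Let $\mathbf x^{(1)}$ minimize $L$ over $B(\mathbf x^{(0)},r_0)$.

*Stage II: Estimation of each measurement*

3. For each $i$, set $\mathbf v_i=\mathbf a_i/\|\mathbf a_i\|$ and
$$\widehat z_i=\frac{\|\mathbf a_i\|}2\Big(\min_{B(\mathbf x^{(1)},2r)}H^+_{\mathbf v_i}-\min_{B(\mathbf x^{(1)},2r)}H^-_{\mathbf v_i}\Big).$$
4. **Output** $\widehat\eta_i=y_i-|\widehat z_i|$ for $1\le i\le m$.

---

The quantity $M_{\mathbf v}(\mathbf x)$ is a one-step estimate of $\mathbf v^\top\mathbf x^*$ from the pilot $\mathbf x$. Inserting a pilot directly would give the adversary a second way to influence it. Step 3 uses optimal values instead, and deleting a sample changes an optimal value over a fixed set by at most $b/m$.

With high probability, the $2m+1$ programs in Steps 2 and 3 are smooth and strongly convex, so the algorithm takes polynomial time. As usual, we treat convex programs as solved exactly.

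## 5 Main Theory

All results assume that, for a sufficiently large $C=C(\delta,f)$,

$$m\ge Cn,\qquad n\ge C\log m,\qquad R\ge C\sigma,\qquad 1/m\le\alpha\le1/2-\delta.\tag{5.1}$$

**Theorem 5.1 (Lower bounds).**

(a) For every estimator $\widehat S$, there are a signal of norm $R$ and an adversary with $\Lambda^-(\alpha)$-separated output such that $\mathbb P(\widehat S\ne\operatorname{supp}\boldsymbol\eta^*)\ge1/2-\delta$.

(b) For every estimator $\widehat{\boldsymbol\eta}$, there are a signal of norm $R$ and an adversary such that $\mathbb P\big(\|\widehat{\boldsymbol\eta}-\boldsymbol\eta^*\|_\infty\ge\Lambda^-(2\alpha)/2\big)\ge1/2-\delta$.

**Theorem 5.2 (Upper bounds).** There are estimators $\widehat S$ and $\widehat{\boldsymbol\eta}$ such that, for every signal of norm $R$ and every adversary, with probability at least $1-\delta$:

(a) $\widehat S=\operatorname{supp}\boldsymbol\eta^*$ whenever $\boldsymbol\eta^*$ is $\Lambda^+(\alpha)$-separated;

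(b) $\|\widehat{\boldsymbol\eta}-\boldsymbol\eta^*\|_\infty\le\Lambda^+(2\alpha)/2$.

If $\alpha\le1/C$, both estimators run in polynomial time.

**Remark 5.3.** For Gaussian noise, the bounds agree to a factor $1+O(\delta)$ throughout (5.1). For bounded noise they do so once $\alpha\sqrt n\ge\ell$. With Gaussian noise and $m\asymp n$, there are three regimes.

- With $o(\sqrt{n\log n})$ corrupted entries, the threshold is the noise floor $2\sigma\ell$.
- With more, it grows by $2\sigma\sqrt n\tan(\pi\alpha/2)$.
- Once this quantity exceeds $R\ell$, thresholding $\mathbf y$ without looking at $\mathbf A$ is asymptotically optimal.

**Remark 5.4.** Take bounded noise, $m\asymp n$, $R\ge\sigma\sqrt n$ and $\alpha\asymp1/\log m$, as allowed by Chen et al. (2017). Apply Theorem 5.1(b) to $\mathbf y-|\mathbf A\widehat{\mathbf x}|$. For some signal and adversary, the error $\mathbf h$ of any given estimator $\widehat{\mathbf x}$ then satisfies $\max_i|\mathbf a_i^\top\mathbf h|\gtrsim\sigma\sqrt n/\log m$ with probability at least $1/2-\delta$.

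So no estimator can guarantee both $\|\mathbf h\|=O(\sigma)$ and (1.2) against design-dependent corruption. The proofs of Lemmas 6.3 and 6.4 in that paper apply (1.2) to the iterates, and cannot cover this setting as written. This does not refute the Euclidean bound itself.

The next theorem identifies what the adversary needs to know. Let $\omega\ge1$ be such that $\|f-f_\omega\|_{L^1}\le m^{-2}$ for some real integrable $f_\omega$ whose Fourier transform is supported in $[-\omega,\omega]$. A smooth frequency cutoff gives $\omega=O(\sqrt{\log m})$ for Gaussian noise, and $\omega=m^{o(1)}$ for bounded noise with a $C^\infty$ density.

**Theorem 5.5.**

(a) Suppose that $\alpha\le1/C$ and the adversary sees only $(\mathbf x^*,\mathbf A\mathbf x^*,\boldsymbol\epsilon)$. Then Algorithm 1, run with precision $\delta/10$, achieves $\|\widehat{\boldsymbol\eta}-\boldsymbol\eta^*\|_\infty\le(\nu+\delta)\sigma\ell$ with probability at least $1-\delta$.

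(b) Suppose that $\alpha m\ge2$. For every $\widehat{\boldsymbol\eta}$, there are a signal of norm $R$ and an adversary that sees only $(\mathbf x^*,\mathbf A)$ such that, with probability at least $1/3$,
$$\|\widehat{\boldsymbol\eta}-\boldsymbol\eta^*\|_\infty\ge\tfrac1{50}\min\{\sigma\alpha\sqrt n/\omega,\ R\ell\}.$$

## 6 Proof Sketch of the Main Theorems

From now on $\sigma=1$. "With high probability" (w.h.p.) means that the failure probability tends to zero as $C\to\infty$, uniformly under (5.1). We allow absolute multiples of $\delta$ in the conclusions and rescale $\delta$ at the end.

### 6.1 Hiding One Corruption

We need two signals that differ along a sensing vector, although each must look independent of $\mathbf A$. We obtain them by planting an unusual sample at a random index.

**Lemma 6.1.** Let $t,\tau\ge0$ and $\kappa=t\sqrt n/(R\ell)$ satisfy $\kappa^2+\tau^2\le1-\delta$. There is a random tuple $(\mathbf A,I,\mathbf x^0,\mathbf x^1,e^0,e^1)$, with $I$ an index and $e^0,e^1$ scalars, that has the following properties.

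1. $\|\mathbf x^0\|=\|\mathbf x^1\|=R$ and $\|\mathbf x^1-\mathbf x^0\|\le t$. Given the rest of the tuple, the rows $\mathbf a_j$, $j\ne I$, are i.i.d. standard Gaussian.
2. The gap $D=|\mathbf a_I^\top\mathbf x^1|+e^1-|\mathbf a_I^\top\mathbf x^0|-e^0$ is almost surely positive, and w.h.p. $D\ge(1-\delta)t\sqrt n+2\nu\tau\ell$.
3. For $k\in\{0,1\}$, let $\boldsymbol\epsilon^k$ have $I$-th entry $e^k$ and, given the tuple, other entries i.i.d. with density $f$. The law of $(\mathbf x^k,\mathbf A,\boldsymbol\epsilon^k)$ is within $m^{-\delta/4}$ in total variation of the product of the uniform law on the sphere of radius $R$, the Gaussian law, and $f^{\otimes m}$.

The adversary spends its budget on making the other measurements agree under the two signals. Sample $I$ is then clean under one signal and corrupted by $-D$ under the other.

### 6.2 Finding All Larger Corruptions

The local geometry of Algorithm 1 is described by the next lemma.

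**Lemma 6.2.** There is $C_1=C_1(\delta,f)$ with the following property. Fix $\zeta>0$, let $C$ be large in terms of $\zeta$ as well, and let $\alpha\le1/C$. Then w.h.p.

$$\nabla^2L(\mathbf x)\succeq\mathbf I/2,\qquad\|\nabla L(\mathbf x^*)\|\le\zeta,\qquad\|\nabla_{\mathbf x}M_{\mathbf v}(\mathbf x^*)\|\le\zeta,$$

$$\max\big\{\|\nabla^2_{\mathbf x}M_{\mathbf v}(\mathbf x)\|,\ \|\nabla_{\mathbf v}M_{\mathbf v}(\mathbf x)-\mathbf x^*\|\big\}\le C_1\|\mathbf x-\mathbf x^*\|+\zeta.$$

These bounds hold simultaneously for all unit $\mathbf v$, all $\mathbf x\in B(\mathbf x^*,2r_0)$, and all data obtained from $|\mathbf A\mathbf x^*|+\boldsymbol\epsilon$ by changing or deleting at most $\alpha m$ responses. Deletion leaves the factor $1/m$ unchanged.

Let $M_0=(2\nu+4\delta)\ell$. In the next two lemmas, $u=2\alpha$ in general, and $u=\alpha$ if $\boldsymbol\eta^*$ is known to be $M_0$-separated. The gain arises because a large corruption acts essentially as a deletion, which has half the effect of a replacement.

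**Lemma 6.3.** There is $\alpha_0=\alpha_0(\delta,f)>0$ such that, for $\alpha\le\alpha_0$, Algorithm 1 satisfies w.h.p.

$$\max_i\big||\widehat z_i|-|\mathbf a_i^\top\mathbf x^*|\big|\le(1+\delta)^3\sqrt n\,q(u)+2\delta\ell.\tag{6.1}$$

For the adversaries of Theorem 5.5(a), the right side can be replaced by $\delta\ell$.

**Lemma 6.4.** For $\alpha_0\le\alpha\le1/2-\delta$, some estimator satisfies (6.1) w.h.p.

## 7 Conclusions and Future Work

We determined, with leading constants, how well the corruption in robust phase retrieval can be located and estimated. Two gaps remain. For $\alpha$ above a small constant, our optimal estimator is not known to be efficient. For adversaries that cannot see the noise, the $\sqrt n$ terms in our upper and lower bounds differ by the factor $\omega$.

## A Proofs of the Main Theorems

### A.1 Proof of Theorem 5.1

Set $u=\alpha$ for (a) and $u=2\alpha$ for (b). Let $t_0=(1-\delta)\min\{2q(u),R\ell/\sqrt n\}$. Take $t=t_0$ if $t_0\sqrt n>\delta\ell$, and $t=0$ otherwise. Take $\tau=1-\delta$ if $\kappa\le\delta$, and $\tau=0$ otherwise. Then Lemma 6.1 applies.

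If $\tau=0$, then $t\sqrt n\ge\delta R\ell$, so $2\nu\ell\le\delta t\sqrt n$ for large $C$. In every case, therefore, w.h.p.

$$D\ge(1-3\delta)\Lambda(u)-\delta\ell.\tag{A.1}$$

**Coupling.** For $j\ne I$, let $d_j=|\mathbf a_j^\top\mathbf x^1|-|\mathbf a_j^\top\mathbf x^0|$. Since $f$ is even and unimodal, its total variation distance from its translate by $d$ is $\mathbb P(|\xi_1|\le|d|/2)$. Given the tuple, and independently over $j$, couple $\epsilon_j^0,\epsilon_j^1\sim f$ so as to maximize the probability that
$$|\mathbf a_j^\top\mathbf x^0|+\epsilon_j^0=|\mathbf a_j^\top\mathbf x^1|+\epsilon_j^1.$$
Let $J$ be the set of $j\ne I$ where equality fails. Because $|d_j|\le|\mathbf a_j^\top(\mathbf x^1-\mathbf x^0)|$, the size $|J|$ is stochastically dominated by $\mathrm{Bin}(m,F(t/2))$.

If $t=0$, then $J=\emptyset$. Suppose $t>0$. The ratio $F((1-\delta)q(u))/u$ is continuous and below $1$ on $(0,1-\delta]$, and tends to $1-\delta$ at $0$. Hence $F(t/2)\le(1-\delta')u$ for some $\delta'=\delta'(\delta,f)>0$. By convexity of $q$, we also have $um\ge c\,mq(u)\ge c\,\delta m\ell/(2\sqrt n)$ with $c=c(\delta,f)>0$, and this is large. Chebyshev's inequality gives $|J|\le um-4$ w.h.p.

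**Corruptions.** Work on the event that this bound (when $t>0$) and (A.1) hold. Outside it, set $\boldsymbol\eta^0=\boldsymbol\eta^1=\mathbf 0$. On it, put $\eta_I^0=0$ and $\eta_I^1=-D$, and treat $J$ as follows.

- For (a), both corruptions move the responses in $J$ to a common value, large enough that each change exceeds $D$.
- For (b), split $J$ evenly into $J_0$ and $J_1$. On $J_k$, let $\boldsymbol\eta^k$ replace the response by the one generated by $(\mathbf x^{1-k},\boldsymbol\epsilon^{1-k})$.

Both corruptions have at most $\alpha m$ nonzero entries, and they produce the same $(\mathbf A,\mathbf y)$. In (a) they are $D$-separated and have different supports. In (b) they are at least $D$ apart in $\ell_\infty$. So on this event every estimator fails for at least one $k$.

**Return to the model.** Define adversary $k$ as the conditional law of $\boldsymbol\eta^k$ given $(\mathbf x^k,\mathbf A,\boldsymbol\epsilon^k)$. Run it in model (1.1), with $\mathbf x^*$ uniform on the sphere and independent of $(\mathbf A,\boldsymbol\epsilon)$. By Lemma 6.1(3), each failure probability changes by at most $m^{-\delta/4}$. For large $C$, one of the two exceeds $1/2-\delta$. Averaging yields a fixed signal with the same property. ∎

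### A.2 Proof of Theorems 5.2 and 5.5(a)

Standard tail bounds show that w.h.p.

$$\|\mathbf A\|\le2\sqrt m,\quad\max_i\|\mathbf a_i\|\le\sqrt n+2\ell,\quad\|\mathbf A\mathbf x^*\|_\infty\le R\ell,\quad\|\boldsymbol\epsilon\|_\infty\le(\nu+\delta)\ell,\quad\|\boldsymbol\epsilon\|\le2\sqrt m.\tag{A.2}$$

If $2\sqrt n\,q(u)\le R\ell$, use Lemma 6.3 or 6.4. Otherwise use $\widehat z_i=R\ell/2$, which is within $R\ell/2$ of $|\mathbf a_i^\top\mathbf x^*|$. In both cases, $\widehat\eta_i=y_i-|\widehat z_i|$ has entrywise error at most
$$E(u)=(\nu+3\delta)\ell+(1+\delta)^3\min\{\sqrt n\,q(u),R\ell/2\}.$$
Taking $u=2\alpha$ proves Theorem 5.2(b).

For (a), take $u=\alpha$ and $\widehat S=\{i:|\widehat\eta_i|>E(\alpha)\}$. This set is correct whenever the separation exceeds $2E(\alpha)$, which is at least $M_0$. Theorem 5.5(a) follows from the last assertion of Lemma 6.3. ∎

### A.3 Proof of Theorem 5.5(b)

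Use the construction of Lemma 6.1 with $\tau=0$ and $t=\min\{\alpha/(20\omega),R\ell/(2\sqrt n)\}$, but let $e^0=e^1$ be an unconditioned draw from $f$. The proof of that lemma applies unchanged.

By Lemma C.2, $f_\omega'$ is the convolution of $f_\omega$ with a signed measure of mass zero and total variation norm $\omega$. Write $\Delta_d$ for the point mass at $d$. Integrating over a shift of length $|d|$ gives positive measures $\mu_d^\pm$, of equal mass $p_d\le\omega|d|/2$, such that
$$f_\omega*(\Delta_0+\mu_d^+)=f_\omega*(\Delta_d+\mu_d^-).$$

For $j\ne I$, with $d=d_j$ as in Section A.1, draw
$$\eta_j^0\sim\frac{\Delta_0+\mu_d^+}{1+p_d},\qquad d+\eta_j^1\sim\frac{\Delta_d+\mu_d^-}{1+p_d},$$
each independently of the corresponding noise. Given the tuple, the two laws of $y_j$ are within $\|f-f_\omega\|_{L^1}\le m^{-2}$ in total variation. Set $\eta_I^0=0$ and $\eta_I^1=-D$. The two observation vectors can then be coupled to agree with probability at least $1-1/m$.

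Each $\boldsymbol\eta^k$ has on average at most $m\omega t/2\le\alpha m/40$ nonzero entries outside $I$. If it has more than $\alpha m/2$, which has probability at most $1/20$, reset it to zero. The result has at most $\alpha m$ nonzero entries.

The noise $\boldsymbol\epsilon^k$ is independent of $(\mathbf x^k,\mathbf A,\boldsymbol\eta^k)$, so the adversaries defined as in Section A.1 do not use it. For one of them, the error is at least $(1-\delta)t\sqrt n/2$ with probability at least $0.45-o(1)$. This implies the claim. ∎

## B Proofs of the Technical Lemmas in Section 6

### B.1 Proof of Lemma 6.1

Draw the following independently:

- a uniform index $I$ and a uniform orthonormal pair $(\mathbf v,\mathbf w)$;
- a length $N$ distributed as the norm of a standard Gaussian vector in $\mathbb R^n$;
- an angle $\vartheta^0$ uniform on $[0,n^{-1/2}]$;
- a variable $e^1$ distributed as $\xi_1$ conditioned on $\xi_1\ge\nu\tau\ell$.

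Set
$$\mathbf a_I=N\mathbf v,\quad e^0=-e^1,\quad\vartheta^1=\vartheta^0+t/R,\quad\mathbf x^k=R(\mathbf v\sin\vartheta^k+\mathbf w\cos\vartheta^k),$$
and let the other rows be independent standard Gaussians. Property 1 is immediate.

Both angles lie in $[0,(1+\kappa\ell)/\sqrt n]$ and are small by (5.1). Thus $D\ge Nt\cos\vartheta^1+2e^1$. Property 2 follows because $N/\sqrt n$ concentrates at $1$.

For property 3, note that the law of $(\mathbf x^k,\mathbf v)$ is rotation invariant, so it is determined by the law of $\vartheta^k$. For an independent uniform pair, this angle has density $c_n\cos^{n-2}\vartheta$, where $c_n\asymp\sqrt n$. For small $\vartheta$ we have $-\log\cos\vartheta\le(1+\delta/4)\vartheta^2/2$. Given $\mathbf x^k$, the density of $(\mathbf a_I,e^k)$ relative to $N(\mathbf 0,\mathbf I)\otimes f$ is therefore at most

$$O(1)\cdot\frac{\exp\{(1+\delta/4)(1+\kappa\ell)^2/2\}}{\mathbb P(\xi_1\ge\nu\tau\ell)}\le m^{\kappa^2+\tau^2+\delta/4+o(1)}\le m^{1-\delta/2}.$$

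After averaging over $I$, the likelihood ratio of the whole sample is the mean of $m$ such densities. Under the product law and given the signal, these are i.i.d. with mean $1$ and are bounded by $m^{1-\delta/2}$. Their mean has variance at most $m^{-\delta/2}$, which gives property 3. ∎

### B.2 Proof of Lemma 6.2

Set $r_0=\max\{1,12C'\}$, with $C'$ from Lemma C.1. Apart from the contribution of $\mathbf v^\top\mathbf x$, every derivative in the lemma has the form

$$\frac1m\sum_jG(\mathbf a_j^\top\mathbf x,\mathbf a_j^\top\mathbf v,y_j)\,\mathbf a_j^{\otimes p},\qquad p\in\{1,2\}.\tag{B.1}$$

Here $G$ is bounded and is Lipschitz in its first two arguments, uniformly in the third. In this proof, "small" means below any prescribed positive constant.

**Small sets of samples.** Fix $\beta\in(0,1/2)$. The Gaussian singular value bound, with a union bound over at most $(e/\beta)^{\beta m}$ sets, gives
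$$\max_{|T|\le\beta m}\|\mathbf A_T\|\le\sqrt n+3\sqrt{\beta m\log(e/\beta)}$$
with probability at least $1-e^{-\beta m}$. The terms of (B.1) indexed by $T$ have a sum of norm at most $\|G\|_\infty(\|\mathbf A_T\|/\sqrt m)^p$. This is small when $\beta$ and $n/m$ are small. It therefore suffices to treat uncorrupted responses.

**Uniform concentration.** For fixed $(\mathbf x,\mathbf v)$ and small $\zeta'$, Bernstein's inequality and a $1/4$-net show that (B.1) is within $\zeta'$ of its mean, except with probability $2\cdot9^ne^{-c\zeta'^2m}$. Take a union bound over $d$-nets for $\mathbf x$ and $\mathbf v$, which contain $(O(1)/d)^{2n}$ pairs.

Since $\|\mathbf A\|\le2\sqrt m$, passing to the nearest net pair changes both arguments of $G$ by at most $\sqrt d$, except at $8dm$ or fewer indices. The regular indices change (B.1) by $O(\sqrt d)$, and the exceptional ones form a small set as above. The mean changes by $O(d)$. Choosing $d$ small and then $m/n$ large makes the deviation uniformly small.

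**The means.** Write $\mathbf h=\mathbf x-\mathbf x^*$ and $\xi'=\operatorname{sgn}(\mathbf a^\top\mathbf x^*)\epsilon$. The variable $\xi'$ has density $f$ and is independent of $\mathbf a$. If $|\mathbf a^\top\mathbf x^*|>2+|\mathbf a^\top\mathbf h|$, the summands of $L$ and $M_{\mathbf v}$ agree locally with
$$\rho(\xi'-\mathbf a^\top\mathbf h)\qquad\text{and}\qquad\phi(\mathbf a^\top\mathbf v)\,\psi(\xi'-\mathbf a^\top\mathbf h).$$
The complementary event has small probability for large $R$. By Cauchy–Schwarz, we may compute the means of the derivatives from these expressions, with small error. Denote the resulting functions by $\bar L$ and $\bar M_{\mathbf v}$. Then

$$\nabla\bar L(\mathbf x^*)=\mathbf 0,\qquad\nabla_{\mathbf x}\bar M_{\mathbf v}(\mathbf x^*)=\mathbf v-\gamma^{-1}\mathbb E\psi'(\xi')\,\mathbb E[\phi(\mathbf a^\top\mathbf v)\mathbf a]=\mathbf 0.$$

For a large absolute constant $K$,
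$$\nabla^2\bar L\succeq\Big(1-\sqrt3\,(1+\|\rho_0''\|_\infty)\,\mathbb P(|\xi'-\mathbf a^\top\mathbf h|>K)^{1/2}\Big)\mathbf I\succeq\tfrac34\mathbf I.$$

Finally,
$$\nabla^2_{\mathbf x}\bar M_{\mathbf v}=\gamma^{-1}\mathbb E[\phi(\mathbf a^\top\mathbf v)\psi''(\xi'-\mathbf a^\top\mathbf h)\mathbf a\mathbf a^\top],$$
$$\nabla_{\mathbf v}\bar M_{\mathbf v}-\mathbf x^*=\mathbf h+\gamma^{-1}\mathbb E[\phi'(\mathbf a^\top\mathbf v)\psi(\xi'-\mathbf a^\top\mathbf h)\mathbf a].$$
Both vanish at $\mathbf h=\mathbf 0$, because $\psi$ and $\psi''$ are odd. Both are Lipschitz in $\mathbf h$, with a constant $C_1$ that depends only on $\phi,\psi,\gamma$. ∎

### B.3 Proof of Lemma 6.3

Choose
$$r=\min\Big\{\frac{r_0}2,\frac\lambda{24C_1},\frac\delta{8C_1},\sqrt{\frac{\delta^3}5}\Big\},\qquad\zeta=\min\Big\{\frac\lambda8,\frac\delta8,\frac{\lambda r}{4(1+\lambda)}\Big\}.$$
We work on (A.2) and the event of Lemma 6.2.

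**Step 1: Reduction to a fixed ball.** For small $\alpha_0$, a union bound makes Lemma C.1 valid for all supports of size at most $\alpha m$. The dense error in $y_j^2$ is $w_j=2|\mathbf a_j^\top\mathbf x^*|\epsilon_j+\epsilon_j^2$, and (A.2) gives $\|\mathbf w\|_1\le12Rm$. Hence $\mathrm{dist}(\mathbf x^{(0)},\mathbf x^*)\le r_0$. Negating $\mathbf x^{(0)}$ only negates the $\widehat z_i$, so we may assume $\|\mathbf x^{(0)}-\mathbf x^*\|\le r_0$.

If $H$ is $\mu$-strongly convex on a closed convex set containing $\mathbf x^*$, its minimizer there is within $\|\nabla H(\mathbf x^*)\|/\mu$ of $\mathbf x^*$. Thus $\|\mathbf x^{(1)}-\mathbf x^*\|\le2\zeta\le r$. Likewise, $H_{\mathbf v}^\pm$ is $\lambda/4$-strongly convex on $B(\mathbf x^*,3r)$, and its minimizer there lies in $\mathcal B:=B(\mathbf x^*,r)$.

Since $\mathcal B\subseteq B(\mathbf x^{(1)},2r)\subseteq B(\mathbf x^*,3r)$, we obtain $\widehat z_i-\mathbf a_i^\top\mathbf x^*=\|\mathbf a_i\|\,\Theta(\mathbf v_i;\mathbf y)$, where
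$$\Theta(\mathbf v;\mathbf y)=\tfrac12\Big(\min_{\mathcal B}H_{\mathbf v}^+-\min_{\mathcal B}H_{\mathbf v}^-\Big)-\mathbf v^\top\mathbf x^*.$$

The statistic $\Theta$ is defined for all data. With $\mathbf v$ held fixed, deleting a sample changes it by at most $b/m$, and replacing a sample changes it by at most $2b/m$. These two bounds are deterministic. On the event of Lemma 6.2, $\Theta$ is also Lipschitz in $\mathbf v$ along the sphere, with constant $C_1r+\zeta\le\delta/4$.

**Step 2: Symmetry.** Let $\mathbf a_j^\perp$ be the component of $\mathbf a_j$ orthogonal to $\mathbf x^*$. Let $\mathbf y^\circ$ be either the uncorrupted responses or those produced by an adversary of Theorem 5.5(a). In both cases, $(\mathbf A\mathbf x^*,\mathbf y^\circ)$ is independent of $(\mathbf a_j^\perp)_j$.

Fix $i$ and put $\mathbf v_i'=\mathbf a_i^\perp/\|\mathbf a_i^\perp\|$. Condition on $\mathbf a_i$, $\mathbf A\mathbf x^*$ and $\mathbf y^\circ$, and consider $\Theta(\mathbf v_i';\mathbf y^\circ)$ with sample $i$ deleted.

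The reflection $\mathbf U=\mathbf I-2\mathbf v_i'\mathbf v_i'^\top$ fixes $\mathbf x^*$ and preserves $\mathcal B$. Applying it to all remaining rows preserves their conditional law. It replaces $L(\mathbf x)$ by $L(\mathbf U\mathbf x)$ and $M_{\mathbf v_i'}(\mathbf x)$ by $-M_{\mathbf v_i'}(\mathbf U\mathbf x)$, so it negates the statistic. The conditional mean is therefore zero.

By McDiarmid's inequality, the statistic is at most $2b\ell/\sqrt m$ in magnitude, except with probability $2m^{-4}$. Restoring sample $i$ costs $b/m$. The angle between $\mathbf v_i$ and $\mathbf v_i'$ is at most $2|\mathbf v_i^\top\mathbf x^*|/R\le2\ell/\|\mathbf a_i\|$. Hence, w.h.p. for all $i$,

$$\|\mathbf a_i\|\,|\Theta(\mathbf v_i;\mathbf y^\circ)|\le\frac{3b\ell(\sqrt n+2\ell)}{\sqrt m}+\frac{\delta\ell}2\le\delta\ell.\tag{B.2}$$

This proves the last assertion of the lemma.

From now on, let $\mathbf y^\circ$ be uncorrupted. For any adversary, $|\Theta(\mathbf v_i;\mathbf y)-\Theta(\mathbf v_i;\mathbf y^\circ)|\le2b\alpha$. By (4.1), $2b\alpha\le(1+\delta)^2q(2\alpha)$. Taking $4b\alpha_0\le\delta$ gives (6.1) with $u=2\alpha$.

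**Step 3: Separated corruption.** Fix $i$, a sign, and a set $S$ of size $s$, with $1\le s\le\alpha m$. Let $H^S$ be $H^\pm_{\mathbf v_i}$ computed from $\mathbf y^\circ$ with $S$ deleted, and let $\mathbf x^S$ be a measurably chosen minimizer over $\mathcal B$.

The point $\mathbf x^S$ is independent of the rows in $S\setminus\{i\}$. Given $\mathbf x^S$, each of these rows independently satisfies $|\mathbf a_j^\top(\mathbf x^S-\mathbf x^*)|>\delta\ell$ with probability at most $2m^{-\delta^2/r^2}$. The probability that at least $\delta s$ of them do so is at most
$$2^s\big(2m^{-\delta^2/r^2}\big)^{\delta s}\le(4m^{-5})^s.$$
For each $s$ there are at most $2m^{s+1}$ choices of $(i,\pm,S)$. So w.h.p. none of these events occurs.

Now let $S$ be the support of an $M_0$-separated corruption, and let $H$ be $H_{\mathbf v_i}^\pm$ computed from $\mathbf y$. For all but at most $\delta s+1$ indices $j\in S$,
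$$\big|y_j-|\mathbf a_j^\top\mathbf x^S|\big|\ge M_0-(\nu+\delta)\ell-\delta\ell\ge2\delta\ell.$$
For large $m$, both $\rho$ and $\psi$ are supported in $[-\delta\ell,\delta\ell]$. Such an index therefore contributes to $H(\mathbf x)$ only if $|\mathbf a_j^\top(\mathbf x-\mathbf x^S)|\ge\delta\ell$. Counting these indices with $\|\mathbf A\|\le2\sqrt m$ gives

$$|H(\mathbf x)-H^S(\mathbf x)|\le\frac{b(\delta s+1)}m+\frac{4b}{\delta^2\ell^2}\|\mathbf x-\mathbf x^S\|^2.$$

On $\mathcal B$, strong convexity gives $H^S(\mathbf x)\ge H^S(\mathbf x^S)+(\lambda/8)\|\mathbf x-\mathbf x^S\|^2$. For large $m$ this absorbs the quadratic term, so
$$\big|\min_{\mathcal B}H-\min_{\mathcal B}H^S\big|\le b(\delta s+1)/m.$$
Deleting $S$ from the uncorrupted data costs at most $bs/m$. Therefore
$$|\Theta(\mathbf v_i;\mathbf y)-\Theta(\mathbf v_i;\mathbf y^\circ)|\le(1+\delta)b\alpha+b/m.$$
Combining this with (B.2) and $b\alpha\le(1+\delta)^2q(\alpha)$ gives (6.1) with $u=\alpha$. ∎

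### B.4 Proof of Lemma 6.4

Choose $0<\zeta\le\delta/4$ such that $q(u+4\zeta)\le(1+\delta)q(u)$ on $[\alpha_0,1-2\delta]$. For a pair $(\mathbf x,\mathbf x')$, write $d_j=|\mathbf a_j^\top\mathbf x'|-|\mathbf a_j^\top\mathbf x|$. Call $\mathbf e\in\mathbb R^m$ *typical* if $\|\mathbf e\|_\infty\le(\nu+\delta)\ell$ and, for every pair,

$$\frac1m\#\{j:e_jd_j\ge d_j^2/2\}\le\mathbb P(\epsilon_1d_1\ge d_1^2/2)+\zeta.$$

The probability is over $(\mathbf a_1,\epsilon_1)$ with the pair fixed. These events are Boolean combinations of a bounded number of halfspaces in $\mathbb R^{n+1}$, so they form a class of VC dimension $O(n)$. Hence $\boldsymbol\epsilon$ is typical w.h.p.

Let $\mathcal X$ be the set of $\mathbf x$ of norm $R$ for which $\mathbf y=|\mathbf A\mathbf x|+\boldsymbol\eta+\mathbf e$, with $\mathbf e$ typical and $\boldsymbol\eta$ having at most $\alpha m$ nonzero entries. When $u=\alpha$, also require $\boldsymbol\eta$ to be $M_0$-separated. Then $\mathbf x^*\in\mathcal X$ w.h.p.

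Take $\mathbf x,\mathbf x'\in\mathcal X$, with noise vectors $\mathbf e,\mathbf e'$, supports $S,S'$, and $t=\mathrm{dist}(\mathbf x,\mathbf x')>0$. Outside $S\cup S'$ we have $e_j-e_j'=d_j$. So either $e_jd_j\ge d_j^2/2$ or $e_j'(-d_j)\ge d_j^2/2$.

Moreover, $|d_j|=\min_\pm|\mathbf a_j^\top(\mathbf x\pm\mathbf x')|$ and $\max_\pm\|\mathbf x\pm\mathbf x'\|\ge R$. Typicality and the symmetry of $f$ give

$$1-\frac{|S\cup S'|}m\le\mathbb P(|\epsilon_1|\ge|d_1|/2)+2\zeta\le\big(1-F(t/2)\big)+\big(1-F(R/2)\big)+2\zeta.$$

For large $R$, it follows that

$$F(t/2)\le|S\cup S'|/m+3\zeta.\tag{B.3}$$

In particular, $t\le2q(2\alpha+3\zeta)\le2q(1-\delta)$.

In the separated case, each $j\in S\setminus S'$ has $|d_j|\ge M_0-2(\nu+\delta)\ell=2\delta\ell$. By (A.2), $\sum_jd_j^2\le4mt^2$. Hence $|S\setminus S'|\le mt^2/(\delta\ell)^2\le\zeta m$ for large $m$, and (B.3) improves to $t\le2q(\alpha+4\zeta)$.

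In both cases, $t\le2(1+\delta)q(u)$. Let $\widehat z_i$ be the midpoint of the infimum and supremum of $|\mathbf a_i^\top\mathbf x|$ over $\mathcal X$. Its error is at most $(\sqrt n+2\ell)(1+\delta)q(u)\le(1+\delta)^2\sqrt n\,q(u)$. ∎

## C Additional Auxiliary Lemmas

We use standard Gaussian, Bernstein, McDiarmid and VC inequalities (Vershynin, 2018), together with the following two results.

**Lemma C.1** (Theorem 1 in Hand, 2017). There are absolute constants $c,C'>0$ with the following property. Let $m\ge n/c$ and fix $S$ with $|S|\le cm$. With probability at least $1-e^{-cm}$ over $\mathbf A$, the following holds for every $\mathbf x\ne\mathbf 0$, every $\mathbf w$, and all intensities equal to $(\mathbf a_j^\top\mathbf x)^2+w_j$ for $j\notin S$. Step 1 of Algorithm 1, with these intensities in place of $y_j^2$, returns $\mathbf x^{(0)}$ with
$$\mathrm{dist}(\mathbf x^{(0)},\mathbf x)\le C'\|\mathbf w\|_1/(m\|\mathbf x\|).$$

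**Lemma C.2** (Boas, 1954, Chapter 11). If $h$ is entire of exponential type at most $\omega$ and bounded on $\mathbb R$, then
$$h'(x)=\frac{4\omega}{\pi^2}\sum_{l\in\mathbb Z}\frac{(-1)^l}{(2l+1)^2}\,h\Big(x+\frac{(2l+1)\pi}{2\omega}\Big).$$
The coefficients sum to $0$, and their absolute values sum to $\omega$.

## References

Becker, C. and Gather, U. (2001). The largest nonidentifiable outlier: a comparison of multivariate simultaneous outlier identification rules. *Comput. Statist. Data Anal.* **36**.

Bickel, P. J. (1975). One-step Huber estimates in the linear model. *JASA* **70**.

Boas, R. P. (1954). *Entire Functions*. Academic Press.

Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* **38**.

Chen, J., Wang, L., Zhang, X. and Gu, Q. (2017). Robust Wirtinger flow for phase retrieval with arbitrary corruption. arXiv preprint.

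Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* **46**.

Dalalyan, A. and Thompson, P. (2019). Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's M-estimator. *NeurIPS*.

Das, S. and Batra, J. (2026). Tractable Gaussian phase retrieval with heavy tails and adversarial corruption with near-linear sample complexity. arXiv:2601.18245.

Davies, L. and Gather, U. (1993). The identification of multiple outliers. *JASA* **88**.

Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.

Duchi, J. C. and Ruan, F. (2019). Solving (most) of a set of quadratic equalities: composite optimization for robust phase retrieval. *Inf. Inference* **8**.

Hand, P. (2017). PhaseLift is robust to a constant fraction of arbitrary errors. *Appl. Comput. Harmon. Anal.* **42**.

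He, X. and Simpson, D. G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. *Ann. Statist.* **21**.

Huang, G., Li, S. and Xu, H. (2023). Adversarial phase retrieval via nonlinear least absolute deviation. arXiv:2312.06190.

Kotekal, S. and Gao, C. (2025). Optimal estimation of the null distribution in large-scale inference. *IEEE Trans. Inf. Theory*.

Ma, C., Wang, K., Chi, Y. and Chen, Y. (2020). Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.* **20**.

Martin, R. D., Yohai, V. J. and Zamar, R. H. (1989). Min-max bias robust regression. *Ann. Statist.* **17**.

Nguyen, N. H. and Tran, T. D. (2013). Robust Lasso with missing and grossly corrupted observations. *IEEE Trans. Inf. Theory* **59**.

She, Y. and Owen, A. B. (2011). Outlier detection using nonconvex penalized regression. *JASA* **106**.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

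Virouleau, A., Guilloux, A., Gaïffas, S. and Bogdan, M. (2017). High-dimensional robust regression and outliers detection with SLOPE. arXiv:1712.02640.

Zhang, H., Chi, Y. and Liang, Y. (2016). Provable non-convex phase retrieval with outliers: median truncated Wirtinger flow. *ICML*.
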